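# Flexible Commitment Contracts with Cumulative Order Bounds: The Exact Price of Linear Decision Rules

Claude

*Autonomous unpublished manuscript*

We study the affinely adjustable robust counterpart (AARC) of the single-product retailer-supplier flexible commitment (RSFC) problem with interval demands and no information delay. For nonnegative costs and a horizon of $T\ge9$ periods, we prove that the worst ratio of the AARC value to the min-max optimum lies between $3-2^{10-T}$ and $3-2^{-T}$. If cumulative orders are bounded on one side only, the supremum over all horizons is exactly 2. The lower bounds, which use time-varying data, hold even for a retailer who takes only the commitments from the AARC and then orders optimally. A second example shows that a folding horizon can lose a factor approaching 3 even with optimal commitments. For costs of either sign, we show that the AARC at most triples the premium paid for robustness.

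*Key words:* robust optimization; linear decision rules; flexible commitment contracts; worst-case analysis; folding horizon

## 1. Introduction

Multiperiod ordering problems under uncertainty are often made tractable by requiring each order to be an affine function of past demands. Ben-Tal, Golany, Nemirovski, and Vial (2005) applied this idea, in the form of the AARC, to supply contracts with advance commitments and with bounds on individual and cumulative orders. The AARC matched the min-max optimum on 296 of their 300 random data sets and never exceeded it by more than 4%. They also found that re-solving it in every period brought almost no gain on the data set they tested.

Later work proved that the AARC is exact when cumulative orders are unrestricted. That theory leaves out supplier quotas and minimum purchase obligations, which are central to such contracts. The purpose of this paper is to determine the guarantee that holds for the full model with box uncertainty. For nonnegative costs, the answer is as follows.

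| Bounds on cumulative orders | Supremum of AARC/optimum | Source |
|---|---|---|
| None | 1 | Iancu et al. (2013) |
| Upper only, or lower only | 2 | Theorems 1 and 2 |
| Upper and lower | 3 | Theorems 1 and 2 |

One bound of each kind suffices to approach these constants. Moreover, the loss can be irreversible. We give a 12-period contract in which every ordering policy that uses the AARC's commitments has a worst-case cost of at least 2.75 times the optimum.

We also obtain an additive guarantee that needs no sign assumption on the costs. For fixed commitments, the error of the AARC is at most the second difference of the perfect hindsight cost over the lowest, nominal, and highest demand trajectories.

These are worst-case results. Our examples have cost coefficients that vary widely over time, and some of their demands are known in advance. They do not suggest that large gaps are typical.

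Section 2 reviews earlier work and fixes the model. Section 3 proves the guarantees, and §4 constructs the matching examples. Section 5 discusses extensions, and §6 concludes. The construction of affine policies used in §3 is given in the appendix.

## 2. The RSFC Problem

### 2.1. Literature Review

The AARC is due to Ben-Tal et al. (2004). Contracts with a minimum total purchase were studied under stochastic demand by Bassok and Anupindi (1997), and the robust model considered here is that of Ben-Tal et al. (2005).

Two papers are closest to ours. Bertsimas et al. (2010) proved that affine orders with affine cost bounds are optimal for one-dimensional systems with interval disturbances, per-period order bounds, linear ordering costs, and convex state costs. They also gave a numerical example with cumulative bounds in which a few percent is lost. Iancu et al. (2013) extended exactness to convex ordering costs, which covers the RSFC problem without cumulative bounds. Their method interpolates an optimal policy along chains of vertices, as in the extension of Lovász (1983), and averages the interpolants. We borrow this method in Steps 3 and 4 of the appendix. Our additions on the upper-bound side are a truncation of the costs, a way of selecting optimal orders that keeps cumulative orders between two prescribed plans, and a halving argument that gives the dependence on $T$.

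For general two-stage problems, the worst-case ratio of affine policies grows with the dimension (Bertsimas and Goyal 2012). Thomä et al. (2022) study guarantees for piecewise affine policies in multistage problems. Gorissen et al. (2015) compare folding horizon methods numerically. We know of no published tight ratio for the RSFC problem with cumulative bounds, with or without re-solving.

### 2.2. Model Formulation

The retailer first announces commitments $w_1,\dots,w_T\ge0$. In period $t$ he orders $q_t$ and then observes the demand $d_t\in[d_t^-,d_t^+]$. The interval may be a single point. The nominal demand is $\bar d=(d^-+d^+)/2$. With $Q_t=\sum_{\tau\le t}q_\tau$ and $D_t=\sum_{\tau\le t}d_\tau$, the inventory after period $t$ is $x_{t+1}=x_1+Q_t-D_t$. Orders must satisfy

$$L_t\le q_t\le U_t,\tag{1}$$

$$\widehat L_t\le Q_t\le\widehat U_t.\tag{2}$$

The bounds in (1) are finite, those in (2) may be infinite, and the system is assumed feasible. The total cost is

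$$C(w,q,d)=z(w)+\sum_{t=1}^T\big(f_t(q_t)+H_t(x_{t+1})\big),$$

where, for a given $w_0$,

$$z(w)=\sum_t\big(\beta_t^+[w_t-w_{t-1}]^++\beta_t^-[w_{t-1}-w_t]^+\big),$$

$$f_t(q)=c_tq+\alpha_t^+[q-w_t]^++\alpha_t^-[w_t-q]^+,\qquad H_t(x)=\max\{h_tx,-p_tx\}.$$

Here $\alpha_t^\pm,\beta_t^\pm\ge0$, $h_t+p_t\ge0$, and $h_T$ is net of salvage value. A contract has *nonnegative costs* if $c_t,L_t,h_t,p_t\ge0$ for all $t$. It is *one-sided* if all $\widehat L_t=-\infty$ or all $\widehat U_t=+\infty$.

### 2.3. Solution Methods and Benchmarks

A *policy* chooses $q_t$ as a function of $d_1,\dots,d_{t-1}$ and satisfies (1)–(2) throughout the demand box. For fixed $w$ we use five quantities.

- $\mathrm{OPT}(w)$ is the least worst-case cost of a policy.
- $\mathrm{AFF}(w)$ is the least worst-case cost of an affine policy.
- $\mathrm{AARC}(w)$ is the minimum of $z(w)+\max_d\sum_t(u_t+y_t)$ over affine policies and *affine majorants*. These are affine functions $u_t(d_1,\dots,d_{t-1})\ge f_t(q_t)$ and $y_t(d_1,\dots,d_t)\ge H_t(x_{t+1})$.
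- $\mathrm{FH}(w)$ is the worst-case cost of the *folding horizon* policy. In each period it solves the AARC for the remaining periods from the current state, with $w$ fixed, and places the first order. Our statements hold for every tie-breaking rule.
- $\mathrm{PH}(w,d)$ is the *perfect hindsight* cost, the minimum of $C(w,q,d)$ subject to (1)–(2).

We write OPT, AFF, and AARC for the minima over $w$, and put $\mathrm{NOM}=\min_w\mathrm{PH}(w,\bar d)$. Then

$$\mathrm{PH}(w,d)\le\mathrm{OPT}(w)\le\mathrm{AFF}(w)\le\mathrm{AARC}(w),\qquad \mathrm{OPT}(w)\le\mathrm{FH}(w)\le\mathrm{AARC}(w).\tag{3}$$

The last inequality holds because the tail of each AARC solution is feasible for the next solve.

It suffices to define a policy on the vertices of the box (cf. Ben-Tal et al. 2005, Proposition 1). To extend it, round the demands independently to endpoints, preserving their means, and place the expected orders. This preserves feasibility and, by convexity, does not increase the worst-case cost. In particular, all the minima above are values of finite linear programs and are attained.

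## 3. Performance Guarantees for the AARC

### 3.1. An Auxiliary Problem Without Cumulative Bounds

Let $F_t:[L_t,U_t]\to\mathbb R_+$ and $G_t:\mathbb R\to\mathbb R_+$ be convex and piecewise linear, and let $\ell(d)=\lambda_0+\sum_t\lambda_td_t$. The *auxiliary problem* is to minimize the worst case of

$$\ell(d)+\sum_t\big(F_t(q_t)+G_t(x_{t+1})\big)$$

over policies subject to (1) only. Its value is $V^*=\lambda_0+V_1(x_1)$, where $V_{T+1}=0$ and

$$J_t=G_t+V_{t+1},\qquad W_t(s)=\max_{d_t}\{\lambda_td_t+J_t(s-d_t)\},\qquad V_t(x)=\min_{L_t\le q\le U_t}\{F_t(q)+W_t(x+q)\}.$$

These functions are finite and convex.

Call an order vector satisfying (1) *free for $d$* if all the terms $F_t(q_t)$ and $G_t(x_{t+1})$ vanish under demand $d$. When $q^\pm$ is free for $d^\pm$, we denote its cumulative orders and inventories by $Q_t^\pm$ and $x_t^\pm$.

**Lemma 1.** *If $q^+$ is free for $d^+$, then $V_t$, $W_t$, and $J_t$ are nondecreasing to the right of $x_t^+$, $x_t^++q_t^+$, and $x_{t+1}^+$, respectively. If $q^-$ is free for $d^-$, they are nonincreasing to the left of $x_t^-$, $x_t^-+q_t^-$, and $x_{t+1}^-$, respectively.*

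**Proof.** By symmetry it suffices to prove the first statement. We use backward induction. The nonnegative convex function $G_t$ vanishes at $x_{t+1}^+$, so the claim for $V_{t+1}$ gives the claim for $J_t$. If $s\ge x_t^++q_t^+$, then $s-d_t\ge x_{t+1}^+$ for every $d_t$, which gives the claim for $W_t$.

Now let $x'>x\ge x_t^+$, and let $q'$ be optimal at $x'$. If $q'\ge q_t^+$, the order $q'$ costs no more at $x$ than at $x'$. Otherwise use $q=\min\{q'+x'-x,\ q_t^+\}$ at $x$. Then $F_t(q)\le F_t(q')$, and either $x+q=x'+q'$ or $x_t^++q_t^+\le x+q\le x'+q'$. In both cases $V_t(x)\le V_t(x')$. □

The next result, proved in the appendix, shows that free plans can be used to confine cumulative orders at no cost. The two plans need not come from a common policy.

**Proposition 1.** *Suppose that $q^-$ is free for $d^-$ and $q^+$ is free for $d^+$. Then the auxiliary problem has an affine policy with affine majorants $u_t\ge F_t(q_t)$ and $y_t\ge G_t(x_{t+1})$ such that, throughout the box,*

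$$\ell+\sum_t(u_t+y_t)\le V^*$$

*and each $Q_t(d)$ lies between $Q_t^-$ and $Q_t^+$. If only $q^+$ is given, the same holds with the last condition replaced by $Q_t(d)\le Q_t^+$. If only $q^-$ is given, it holds with $Q_t(d)\ge Q_t^-$.*

### 3.2. Application to the RSFC Problem

We first subtract a supporting affine function from the cost.

**Lemma 2.** *Fix $w$ and a trajectory $d^\circ$. There is an identity*

$$C(w,q,d)=\ell(d)+\sum_t\big(f_t^\circ(q_t)+H_t^\circ(x_{t+1})+\Gamma_t(Q_t)\big)\tag{4}$$

*in which $\ell$, $\Gamma_t$, $f_t-f_t^\circ$, and $H_t-H_t^\circ$ are affine and $\ell(d^\circ)=\mathrm{PH}(w,d^\circ)$. The functions $f_t^\circ$, $H_t^\circ$, and $\Gamma_t$ are nonnegative on $[L_t,U_t]$, $\mathbb R$, and $[\widehat L_t,\widehat U_t]$, respectively. Without cumulative bounds, $\Gamma_t=0$.*

**Proof.** Let $q^\circ$ attain $\mathrm{PH}(w,d^\circ)$. The optimality conditions supply a subgradient $\phi_t$ of $f_t$ restricted to $[L_t,U_t]$ at $q_t^\circ$, a subgradient $\eta_t$ of $H_t$ at $x_{t+1}^\circ$, and a normal $\gamma_t$ to $[\widehat L_t,\widehat U_t]$ at $Q_t^\circ$, such that $\phi_t+\sum_{\tau\ge t}(\eta_\tau+\gamma_\tau)=0$. Obtain $f_t^\circ$ and $H_t^\circ$ by subtracting the corresponding tangents, and put

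$$\Gamma_t(Q)=\gamma_t(Q_t^\circ-Q),\qquad \ell(d)=\mathrm{PH}(w,d^\circ)-\sum_t\eta_t(D_t-D_t^\circ).$$

Substitution gives (4). □

To *truncate* a nonnegative convex term $\varphi$ at level $m\ge0$ is to replace it by $[\varphi-m]^+$. The result is convex and lies between $\varphi-m$ and $\varphi$. A plan becomes free once every term is truncated at or above its value on that plan.

**Theorem 1.** *The following hold for every contract of §2.2 and every $w$.*

(i) *We have*

$$\mathrm{AARC}(w)-\mathrm{OPT}(w)\le\kappa(w):=\mathrm{PH}(w,d^-)+\mathrm{PH}(w,d^+)-2\,\mathrm{PH}(w,\bar d).$$

*Consequently, $\mathrm{AARC}-\mathrm{NOM}\le3(\mathrm{OPT}-\mathrm{NOM})$.*

(ii) *If costs are nonnegative, then $\mathrm{AARC}(w)\le(3-2^{-T})\,\mathrm{OPT}(w)$.*

(iii) *If costs are nonnegative and the contract is one-sided, then $\mathrm{AARC}(w)\le2\,\mathrm{OPT}(w)$.*

**Proof.** (i) Apply Lemma 2 at $\bar d$, and let $q^\pm$ attain $\mathrm{PH}(w,d^\pm)$. Assign to each of the $3T$ nonnegative terms in (4) a level equal to the larger of its values at $(q^-,d^-)$ and $(q^+,d^+)$. The levels sum to at most

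$$\mathrm{PH}(w,d^-)-\ell(d^-)+\mathrm{PH}(w,d^+)-\ell(d^+)=\kappa(w).$$

Let $F_t$ and $G_t$ be the truncations of $f_t^\circ$ and $H_t^\circ$ at their levels. On feasible orders the auxiliary cost is at most $C$, so $V^*\le\mathrm{OPT}(w)$.

Both plans are free, so Proposition 1 gives an affine policy with $Q_t(d)$ between $Q_t^-$ and $Q_t^+$. This policy satisfies (2), and $\Gamma_t(Q_t(d))$ never exceeds its level. Add to each majorant its level and the tangent removed in Lemma 2, evaluated along the policy. We obtain affine majorants of $f_t$ and $H_t$. By (4), their sum plus $z(w)$ is at most $V^*+\kappa(w)$.

For the consequence, take $w$ attaining OPT. Then $\kappa(w)\le2(\mathrm{OPT}-\mathrm{NOM})$.

(ii) Put $\Omega=\mathrm{OPT}(w)-z(w)$, and let $q^\pm$ be the orders placed by an optimal policy along $d^\pm$. Truncate each $f_t$ and $H_t$ at the larger of its values on these two trajectories, and take $\ell=0$. The levels sum to at most $2\Omega$. As in (i), Proposition 1 gives

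$$\mathrm{AARC}(w)\le z(w)+2\Omega+V^*.$$

It remains to show that $V^*\le(1-2^{-T})\Omega$.

By Lemma 1, $V_t$ attains its minimum $\mu_t$ between $x_t^-$ and $x_t^+$. In particular $\mu_1=V^*$ and $\mu_{T+1}=0$. Since $G_t$ vanishes between $x_{t+1}^-$ and $x_{t+1}^+$, we have $\min J_t=\mu_{t+1}$. By Lemma 1 again, $J_t$ has minimizers $a\le x_{t+1}^+$ and $b\ge x_{t+1}^-$.

Costs are nonnegative, so $J_t\le\Omega$ at every inventory that the optimal policy can reach after period $t$. Put $\delta=d_t^+-d_t^-$. The inventories $x_{t+1}^++\delta$ and $x_{t+1}^--\delta$ are reached by switching the demand of period $t$ on $d^+$ and $d^-$, respectively. Convexity therefore gives $J_t(a+\delta)\le\Omega$ and $J_t(b-\delta)\le\Omega$.

For $s=d_t^-+(a+b+\delta)/2$ it follows that

$$W_t(s)\le\max\left\{\frac{J_t(a+\delta)+J_t(b)}2,\ \frac{J_t(a)+J_t(b-\delta)}2\right\}\le\frac{\Omega+\mu_{t+1}}2.$$

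Since $F_t$ has a zero, $\mu_t\le W_t(s)$. Thus $\Omega-\mu_t\ge(\Omega-\mu_{t+1})/2$, and $\Omega-\mu_1\ge2^{-T}\Omega$.

(iii) Suppose that there are only upper bounds; the other case is symmetric. Apply Lemma 2 at $d^+$ to the contract with (2) deleted. Then $\Gamma_t=0$ and $\ell(d^+)\ge0$. Let $q^+$ attain $\mathrm{PH}(w,d^+)$ in the original contract, and truncate each term at its value at $(q^+,d^+)$. The levels sum to $\mathrm{PH}(w,d^+)-\ell(d^+)\le\mathrm{OPT}(w)$, and $V^*\le\mathrm{OPT}(w)$. Proposition 1 gives an affine policy with $Q_t(d)\le Q_t^+\le\widehat U_t$. Restoring the levels and tangents as in (i) proves the claim. □

By part (i), the AARC is exact for given commitments whenever the perfect hindsight cost is affine on the segment from $d^-$ to $d^+$, however it behaves elsewhere in the box.

## 4. Worst-Case Analysis of the RSFC Model

### 4.1. Preliminaries

Both of our examples contain three charges of nearly equal size. A well-chosen policy pays essentially one of them on any trajectory, whereas an affine policy can be made to pay all three. The mechanism is that a cumulative bound prevents an order from responding to new demand on one extreme history. An affine order has the same response on every history, so it cannot respond anywhere.

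We describe the data in shifted variables $d_t=b_0+\xi_t$ and $q_t=b_0+v_t$, where $b_0$ is a constant. Let $S_t=\sum_{\tau\le t}\xi_\tau$ and $X_t=\sum_{\tau\le t}v_\tau$. We take $x_1=0$, so $x_{t+1}=X_t-S_t$. We also write $s_t=x_t+v_t$, so $x_{t+1}=s_t-\xi_t$. Cost coefficients that are not specified are zero, and cumulative bounds that are not specified are absent.

### 4.2. Comparing the AARC Commitments with the Optimal Ones

**Theorem 2.** *Let $T\ge9$, $M=2^{T-8}$, and $k\in\{1,2\}$. There is a $T$-period contract with nonnegative costs and exactly $k$ finite cumulative bounds such that*

$$\mathrm{NOM}=0,\qquad M-1\le\mathrm{OPT}\le M,\qquad\mathrm{AARC}\le(k+1)(M-1),$$

*and every $w$ with $\mathrm{AFF}(w)\le(k+1)(M-1)$ satisfies*

$$\mathrm{OPT}(w)\ge(k+1)(M-1)-1.$$

*For $k=1$, the bound can be chosen to be either an upper or a lower bound.*

By (3), the conclusion applies to every commitment vector that is optimal for the AARC.

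**Proof.** Put $n=T-7$, $K=9M^3$, $b_0=w_0=2$, and $\beta_t^-=(M-1)/2$ for all $t$. Write $w_t=2+\omega_t$. The remaining data are in Table 1. For $k=1$, delete either the cap or the floor.

**Table 1. Data for Theorem 2**

| Period $t$ | $\xi_t$ | $v_t$ | $h_t$ | $p_t$ | Other data |
|---|---|---|---|---|---|
| $1$ | $[-1,1]$ | $[-2,2]$ | $0$ | $0$ | |
| $2,\dots,n$ | $[-1,1]$ | $[-2,2]$ | $2^{t-2}$ | $2^{t-2}$ | |
| $n+1$ | $0$ | $[-2,2]$ | $K$ | $K$ | |
| $n+2$ | $[-1,1]$ | $0$ | $0$ | $0$ | |
| $n+3$ | $0$ | $[-1,1]$ | $K$ | $0$ | cap $X_t\le n-1$ |
| $n+4$ | $0$ | $[-2,2]$ | $K$ | $K$ | $\alpha_t^+=M/2$ |
| $n+5$ | $[-1,1]$ | $0$ | $0$ | $0$ | |
| $n+6$ | $0$ | $[-1,1]$ | $0$ | $K$ | floor $X_t\ge-n$ |
| $n+7$ | $0$ | $[-2,2]$ | $K$ | $K$ | $\alpha_t^-=M/2$ |

Taking $\omega=v=0$ at $\xi=0$ shows that $\mathrm{NOM}=0$. Against any policy, the signs $\xi_t=\pm1$ can be chosen successively so that $|x_{t+1}|\ge1$ for $t\le n$. These periods then cost at least $\sum_{t=2}^n2^{t-2}=M-1$. Hence

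$$\mathrm{OPT}(w)\ge z(w)+M-1.\tag{5}$$

*A policy of cost at most $M$.* Take $\omega=0$ and consider the vertices of the box. Order so that $s_t=0$, with three exceptions:

- For $2\le t\le n$, set $s_t=\xi_1$ if $\xi_1=\dots=\xi_{t-1}$.
- If $S_n=n$, set $v_{n+3}=-1$.
- If $S_{n+2}=-n-1$, set $v_{n+6}=1$.

The per-period bounds hold. The cap holds because $S_n\ne n$ implies $S_n\le n-2$. The floor holds because $S_{n+2}\ne-n-1$ implies $S_{n+2}\ge-n+1$.

If the signs first disagree in period $t\le n$, the total cost is $2\cdot2^{t-2}+\sum_{\tau=t+1}^n2^{\tau-2}=M$, and nothing is paid after period $n$. If the first $n$ signs are all positive, the only charge is the penalty in period $n+4$. If they are all negative, the only charge is the penalty in period $n+7$. Each penalty is at most $M$, so $\mathrm{OPT}\le M$.

*An AARC solution.* For $t<T$, take $\omega_t=2$ if the cap is present and $\omega_t=0$ otherwise. Take $\omega_T=-2$ if the floor is present and $\omega_T=0$ otherwise. Then $z(w)=k(M-1)$.

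Order $v_t=-x_t$, except that $v_{n+3}=-1$ if the cap is present and $v_{n+6}=1$ if the floor is present. This affine policy is feasible. Its inventory costs in periods $2,\dots,n$ have the constant majorants $2^{t-2}$, and all other period costs vanish. Thus $\mathrm{AARC}\le(k+1)(M-1)$.

*The commitments of any affine policy that does as well.* Consider $w$ and an affine policy with worst-case cost at most $(k+1)(M-1)\le3M$. Put $e=3M/K=1/(3M^2)$. On every trajectory,

$$|x_{n+2}|,\ |x_{n+5}|,\ |x_{n+8}|\le e,\qquad x_{n+4}\le e,\qquad x_{n+7}\ge-e.\tag{6}$$

Suppose that the cap is present. When $S_n=n$, we have $X_{n+2}\ge n-e$, so $v_{n+3}\in[-1,-1+e]$. Switching $\xi_{n+2}$ from $-1$ to $1$ therefore raises $v_{n+3}$ by at most $e$. Because the policy is affine, this is true for all values of $\xi_1,\dots,\xi_n$.

Now $x_{n+4}=x_{n+2}-\xi_{n+2}+v_{n+3}$ is at most $e$ when $\xi_{n+2}=-1$. It is therefore at most $2e-2$ when $\xi_{n+2}=1$, and then

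$$v_{n+4}=x_{n+5}-x_{n+4}\ge2-3e.$$

If the cap is absent, (6) still gives $v_{n+4}\ge-2e$.

Suppose next that the floor is present. When $S_{n+2}=-n-1$, it forces $v_{n+6}\in[1-e,1]$. The same argument gives $x_{n+7}\ge2-2e$, and hence $v_T\le-2+3e$, whenever $\xi_{n+5}=-1$. If the floor is absent, $v_T\le2e$.

Consequently, on every trajectory with $\xi_{n+2}=1$ and $\xi_{n+5}=-1$,

$$v_{n+4}-v_T\ge\rho:=2k-6e.$$

Let $\sigma=\omega_{n+4}-\omega_T$. On these trajectories the two order penalties total at least $\frac M2[\rho-\sigma]^+$. Also $z(w)\ge\frac{M-1}2[\sigma]^+$. Choosing the first $n$ signs as in the proof of (5), we obtain

$$(k+1)(M-1)\ \ge\ M-1+\frac M2[\rho-\sigma]^++\frac{M-1}2[\sigma]^+\ \ge\ (M-1)\Big(1+\frac\rho2\Big)+\frac{\rho-\sigma}2.$$

This rearranges to $\sigma\ge2k-6eM=2k-2/M$. By (5),

$$\mathrm{OPT}(w)\ge(M-1)(k+1-1/M)\ge(k+1)(M-1)-1.\qquad\square$$

Theorems 1 and 2, together with (3), give our main conclusion.

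**Corollary 1.** *For $T\ge9$, the supremum of $\mathrm{AARC}/\mathrm{OPT}$ over $T$-period contracts with nonnegative costs and $\mathrm{OPT}>0$ lies in*

$$[\,3-2^{10-T},\ 3-2^{-T}\,].$$

*Over one-sided contracts of this kind it lies in $[\,2-3\cdot2^{8-T},\ 2\,]$. Both statements remain true if the numerator is replaced by $\mathrm{AFF}$, or by $\mathrm{FH}(w)$ or $\mathrm{OPT}(w)$ for any AARC-optimal $w$.*

The coefficient of $\kappa$ in Theorem 1(i) is also best possible. For $k=2$ and $w$ attaining OPT, the example has $\kappa(w)\le2M$ and $\mathrm{AARC}(w)-\mathrm{OPT}(w)\ge2M-4$.

**Numerical Example.** For $T=12$ and $k=2$, the optimum is at most 16. A retailer who signs the AARC's commitments faces a worst-case cost of at least 44, however he orders afterward.

### 4.3. The Folding Horizon with Optimal Commitments

In Theorem 2, re-solving fails because the commitments cannot be revised. We now show that it can fail just as badly when the commitments are right.

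**Theorem 3.** *For every integer $N\ge8$ there is a contract with nonnegative costs and $N^5+4$ periods, whose only cumulative constraint fixes $Q_T$, with the following properties. The min-max problem and the AARC have the same unique optimal commitment vector $w^*$, and under every tie-breaking rule*

$$\frac{\mathrm{FH}(w^*)}{\mathrm{OPT}}\ge\frac{3N-10}{N+2}.$$

**Proof.** Put $n=N^5$, $P=N^4$, $K=6n^3$, $b_0=1$, $w_0=n$, and $\beta_t^\pm=2n$ for all $t$. The remaining data are in Table 2.

**Table 2. Data for Theorem 3**

| Period $t$ | $\xi_t$ | $v_t$ | $h_t$ | $p_t$ | Other data |
|---|---|---|---|---|---|
| $1$ | $[0,1]$ | $[-1,n]$ | $P$ | $n$ | |
| $2,\dots,n$ | $[0,1]$ | $[-1,n]$ | $1$ | $P$ | |
| $n+1$ | $0$ | $[-1,n]$ | $K$ | $K$ | |
| $n+2$ | $[0,1]$ | $0$ | $0$ | $0$ | |
| $n+3$ | $0$ | $[0,n]$ | $K$ | $n$ | |
| $n+4$ | $0$ | $[0,n]$ | $0$ | $0$ | $X_t=n$, $\alpha_t^+=n$ |

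Let $w^*=(n,\dots,n)$. Any other $w$ costs $z(w)>0$ and saves at most $n[w_T-n]^+\le z(w)/2$, in either problem. Thus $w^*$ is uniquely optimal in both. Under $w^*$, the last period costs $n[1-X_{n+3}]^+$. Feasibility implies $X_{n+1}\le X_{n+3}\le n$.

Put $\theta=P/(P+1)$. Since $\max\{s,P(1-s)\}\ge\theta$ for all $s$, any policy can be made to pay at least $\theta$ in each of periods $2,\dots,n$. In particular, $\mathrm{OPT}>0$.

*The optimum.* On the vertices take $s_1=1$, $s_t=\max\{\xi_1,\dots,\xi_{t-1}\}$ for $2\le t\le n$, and $s_{n+1}=0$. Take $v_{n+3}=\xi_{n+2}$ if $S_n<n$, and $v_{n+3}=0$ otherwise. The last order is $v_T=n-X_{n+3}$.

Period 1 costs at most $P$. If $0<S_n<n$, periods $2,\dots,n$ cost at most $P+n$ in total, and later periods cost nothing. If $S_n\in\{0,n\}$, periods $2,\dots,n$ cost nothing, and later periods cost at most $n$. Hence

$$\mathrm{OPT}\le n+2P=(1+2/N)n.\tag{7}$$

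*A property of affine solutions.* Let $t\le n$ and $\xi_1=\dots=\xi_{t-1}=1$. Consider an affine policy for periods $t,\dots,T$ with worst-case remaining cost at most $3n$. With $e=3n/K=1/(2n^2)$, we have $|x_{n+2}|\le e$ and $x_{n+4}\le e$ throughout. When $S_n=n$, it follows that $v_{n+3}\in[0,e]$. Thus the coefficient of $\xi_{n+2}$ in $v_{n+3}$ is at most $e$. On every continuation with $\xi_{n+2}=1$ we conclude that

$$x_{n+4}\le2e-1,\quad\text{and period } n+3 \text{ costs at least } n-1/n.\tag{8}$$

*The first solve.* Consider the feasible affine policy

$$s_1=0,\qquad s_t=\theta\ \ (2\le t\le n),\qquad s_{n+1}=0,\qquad v_{n+3}=0,\qquad v_T=n-S_n.\tag{9}$$

Its nonzero costs have the majorants $n\xi_1$ in period 1, $\theta$ in periods $2,\dots,n$, $n$ in period $n+3$, and $n(1-\xi_1)$ in period $T$. Thus $\mathrm{AARC}\le3n-1$.

Take any optimal AARC solution, and define the affine function

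$$Z(\gamma)=\sum_{t=2}^n\big(1-s_t(\gamma,\dots,\gamma)\big).$$

Period $t\in\{2,\dots,n\}$ costs at least $P\xi_t(1-s_t)$. Averaging over independent Bernoulli variables $\xi_t$ with mean $\gamma=N^{-2}$ gives $P\gamma Z(\gamma)\le3n$, that is, $Z(\gamma)\le3N^3$. The holding costs when $S_n=n$ give $-Z(1)\le3n$. Therefore

$$Z(0)=\frac{Z(\gamma)-\gamma Z(1)}{1-\gamma}\le\frac{6N^3}{1-\gamma}\le7N^3.$$

Now let $S_n=0$ and $\xi_{n+2}=1$. By (8), $X_{n+3}\le2e$, so each of the last two periods costs at least $n-1/n$. Adding the holding costs of the first $n$ periods yields

$$Ps_1+\big(n-1-Z(0)\big)+2n-2/n\le3n-1.$$

Hence $s_1\le8/N\le1$.

From now on, let every uncertain $\xi_t$ actually equal 1. Period 1 then costs at least $(1-8/N)n$, and $x_2\in[-2,0]$.

*The later solves.* Let $2\le t\le n$, and suppose that $x_t\in[-2,0]$. The rules (9) for periods $t,\dots,T$ are feasible from this state. They incur no final penalty, because $S_n\ge\xi_1=1$. The re-solved AARC therefore has value at most $(n-t+1)\theta+n$.

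For either value of $\xi_t$, its solution can be made to pay at least $(n-t)\theta+n-1/n$ after period $t$, by (8). Hence

$$\max\{s_t,\ P(1-s_t)\}\le\theta+1/n\le1.$$

It follows that $s_t\in[0,1]$, so $x_{t+1}\in[-1,0]$ and the induction continues. The cost actually paid in period $t$ is $P(1-s_t)\ge\theta-1/N$. Periods $2,\dots,n$ thus cost at least $(n-1)(\theta-1/N)\ge(1-2/N)n$.

Finally, $S_{n+3}=n+1$ and $X_{n+3}\le n$, so period $n+3$ costs at least $n$. The total is at least $(3-10/N)n$, and (7) completes the proof. □

## 5. Extensions and Future Research

We allowed $y_t$ to depend on $d_t$, in agreement with the dynamic program and the appendix of Ben-Tal et al. (2005). Their displayed formulations (5) and (22) restrict $y_t$ to earlier demands. This amounts to charging $\max_{d_t}H_t(x_t+q_t-d_t)$ in period $t$.

The suprema 2 and 3 are the same under that convention. For the upper bounds, split each period into an ordering period, which carries this convex charge, and a demand period. The proof of Theorem 1 uses only that $H_t$ is convex, piecewise linear, and, where assumed, nonnegative. For the lower bounds, move the inventory charge of each of the first $n$ periods into an inserted period with no order and no demand. The two conventions then coincide.

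We have not determined the worst ratio when costs and demand intervals are constant over time. Theorem 1 applies to that class, but our examples lie outside it. The exact ratio for each finite horizon is also open. Corollary 1 determines its distance from 3 only up to a constant factor.

## 6. Summary

For the RSFC problem with interval demands and nonnegative costs, the AARC is always within a factor 3 of the min-max optimum, and within a factor 2 if the cumulative bounds are one-sided. Neither constant can be lowered by evaluating affine policies exactly, by re-solving in every period, or by ordering optimally once the AARC has chosen the commitments. A method with a better guarantee must therefore choose its commitments differently. By Theorem 3, it cannot in general leave the orders to a folding horizon AARC either.

## Appendix

**Proof of Proposition 1.**

*Step 1: Ordering the two plans.* If both plans are given, replace $Q_t^-$ by $\min\{Q_t^-,Q_t^+\}$ and $Q_t^+$ by $\max\{Q_t^-,Q_t^+\}$, for all $t$. Each new order lies between the old $q_t^-$ and $q_t^+$. Since $D_t^-\le D_t^+$, each new inventory lies between the old $x_{t+1}^-$ and $x_{t+1}^+$. The zero sets of $F_t$ and $G_t$ are intervals, so the new plans are free. We may thus assume that $Q_t^-\le Q_t^+$. If a plan is not given, put $Q_t^-=-\infty$ or $Q_t^+=+\infty$ accordingly.

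*Step 2: Selecting optimal orders along a chain.* Let $[a_t(x),b_t(x)]$ be the set of minimizers in the definition of $V_t(x)$. We first recall why $a_t$ and $b_t$ are nonincreasing, while $x+a_t(x)$ and $x+b_t(x)$ are nondecreasing. Let $q,q'$ be optimal at $x<x'$. If $q'>q$, convexity of $W_t$ shows that exchanging the two orders preserves optimality. If $x'+q'<x+q$, convexity of $F_t$ shows that exchanging the two post-order inventories is feasible and preserves optimality. Apply these exchanges to the least and to the greatest minimizers.

Fix an ordering $\pi$ of the $m$ periods with $d_t^-<d_t^+$. Raising their demands one at a time gives a chain of vertices $d^{(0)}=d^-,\dots,d^{(m)}=d^+$. A superscript $j$ refers to scenario $d^{(j)}$. By induction on $t$ we construct orders such that:

- (a) $q_t^j\in[a_t(x_t^j),b_t(x_t^j)]$;
- (b) $q_t^j$ is monotone in $j$, in a direction that may depend on $t$;
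- (c) $Q_t^j$ is nondecreasing in $j$, and $x_t^j+q_t^j$ is nonincreasing in $j$;
- (d) $Q_t^-\le Q_t^j\le Q_t^+$.

At the start of period $t$, $Q_{t-1}^j$ is nondecreasing and $x_t^j$ is nonincreasing in $j$. Put

$$A=a_t(x_t^m)=\max_ja_t(x_t^j),\qquad B=b_t(x_t^0)=\min_jb_t(x_t^j).$$

We claim that

$$Q_{t-1}^m+A\le Q_t^+,\qquad Q_{t-1}^0+B\ge Q_t^-.\tag{10}$$

For the first inequality, suppose that $q^+$ is given, and let $r=Q_t^+-Q_{t-1}^m$. Then $r\ge q_t^+$ by induction, and $x_t^m+r=x_t^++q_t^+$. By Lemma 1, $F_t(q)+W_t(x_t^m+q)$ is nondecreasing over feasible $q\ge r$. Its least minimizer $A$ is therefore at most $r$. The second inequality is symmetric.

If $A\le B$, every order in $[A,B]$ is optimal in every scenario. Set

$$Q_t^j=\max\{Q_{t-1}^j+A,\ Q_t^-\}.$$

By (10), the orders lie in $[A,B]$ and (d) holds. The orders are nonincreasing in $j$ and $Q_t^j$ is nondecreasing, so (b) and (c) hold.

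If $A>B$, set

$$q_t^j=\max\{a_t(x_t^j),\ B\}.$$

These orders are optimal and nondecreasing in $j$. The quantity $x_t^j+q_t^j$ is a maximum of two nonincreasing sequences, so (c) holds. Since $q_t^0=B$ and $q_t^m=A$, (10) gives (d).

*Step 3: Interpolating.* An affine function on the box is determined by its values on the chain. Let $q_t(d)$ interpolate the orders $q_t^j$. By (c),

$$0\le Q_t^j-Q_t^{j-1}\le D_{t-1}^j-D_{t-1}^{j-1}.$$

Thus $Q_t(d)$, and hence $q_t(d)$, depends only on $d_1,\dots,d_{t-1}$. By (b) and (c), each of $q_t(d)$, $Q_t(d)$, and $x_{t+1}(d)$ has coefficients of a single sign, so its extremes occur at $d^-$ and $d^+$. Therefore (1) and $Q_t^-\le Q_t(d)\le Q_t^+$ hold throughout the box.

Let $u_t$ and $y_t$ interpolate $F_t(q_t(d))$ and $G_t(x_{t+1}(d))$ on the chain. They depend only on the permitted demands. To see that they are majorants, let $\varphi$ be convex, and let $g$ be affine with increments $g_1,\dots,g_m$ of one sign along the chain. Put $g_0=g(d^-)$. At the vertex obtained by performing only the steps in a set $I$, telescoping and convexity give

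$$\varphi\Big(g_0+\sum_{j\in I}g_j\Big)\le\varphi(g_0)+\sum_{j\in I}\Big[\varphi\Big(g_0+\sum_{i=1}^{j}g_i\Big)-\varphi\Big(g_0+\sum_{i=1}^{j-1}g_i\Big)\Big].$$

The right side is the interpolant of $\varphi\circ g$ at that vertex. By convexity, domination at the vertices implies domination on the box.

*Step 4: Averaging.* Let $E_\pi=\ell+\sum_t(u_t+y_t)$ be the affine function obtained from $\pi$. On the chain it equals the cost of orders satisfying (a), so the Bellman recursion gives $E_\pi\le V^*$ there. The same bound holds on the convex hull of the chain. As $\pi$ varies, these simplices cover the box, and so

$$\max_d\min_\pi E_\pi(d)\le V^*.$$

By the minimax theorem, some convex combination of the $E_\pi$ is at most $V^*$ on the whole box. Take the same combination of the policies and of their majorants. The linear constraints are preserved, and so is majorization, because $F_t$ and $G_t$ are convex. □
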